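# Uplink–Downlink Limits of Federated Real-Time Data Completion for Gaussian Random-Walk Fields

Claude

*Autonomous unpublished manuscript*

***Abstract*—In federated data completion, clients sense on their own schedules and exchange messages with a server. We study how much these messages must reveal if the current map is to be completed within a factor $1+\delta$ of the centralized mean squared error for every sensing pattern. The field has fixed, known linear loadings and Gaussian random-walk factors over $S$ slots, and some two subareas are partially correlated. There are between 2 and $S$ clients, and the server knows their sensing masks. Let $U$ and $D$ be the uplink and downlink costs per client, in bits or in pure differential privacy budget. For small $\delta$, $S\ge\delta^{-3}$, and the worst noise level in $[1,S]$, every protocol with $D\le c\delta^{-1/2}$ needs $U=\Omega(1/(\delta(1+D)))$, however many rounds it uses. One round trip attains this bound up to $O(\ln^4S)$. A downlink of order $\delta^{-1/2}\ln^2S$ reduces $U$ to $O(\ln S)$. Without feedback and at fixed noise, the optimal uplink is $\Theta(\delta^{-1}\ln(\delta S))$. The upper bounds rest on an exact formula for the worst-case $\ell_1$ norm of the Kalman weights.**

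***Index Terms*—Lower bounds, privacy protection, federated learning, sparse crowdsensing.**

## I. Introduction

Sparse Mobile CrowdSensing (SMCS) infers an urban map from readings scattered over space and time. Because the readings expose the movements of participants, Wang et al. [1] proposed FLAMF. Its clients train time-aware factorization models, perturb them for Local Differential Privacy (LDP), and upload them asynchronously with their timestamps.

The analysis in [1] covers privacy, convergence, and cost separately. It does not relate the privacy budget or the upload, which grows linearly with the sensing window, to centralized accuracy. This leaves three questions.

1) How small can an asynchronous upload be? A client holding a stale global model must summarize its readings without knowing when the others sensed.

2) How much can further aggregation rounds help? Feedback can tell a client which readings matter, but it also discloses the schedules of others.

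3) How sensitive is optimal completion to irregular sampling? Interleaved schedules might produce large weights of alternating sign, which would amplify compression errors.

We answer these questions for the Gaussian model of Section III, where the server knows the masks and estimates the current map. The contributions are as follows:

- **Asynchronous uploads.** At fixed noise, if two subareas are partially correlated, the optimal uplink without feedback is $\Theta(\delta^{-1}\ln(\delta S))$. The lower bound covers every local model.
- **Interaction.** Under the same correlation condition, with $S\ge\delta^{-3}$ and worst-case noise, we determine the uplink–downlink trade-off up to powers of $\ln S$. Interaction lowers the total cost from about $\delta^{-1}$ to about $\delta^{-1/2}$, and no number of rounds lowers it further.
- **Sensitivity.** The supremum over all schedules of the normalized $\ell_1$ norm of the optimal weights is finite. It equals the supremal length of a path of orthogonal projections determined by the loadings.

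Section II reviews earlier work and Section III defines the problem. Section IV describes the protocols, Section V proves the bounds, and Section VI concludes.

## II. Related Work

### A. Data Completion and Distributed Fusion

Time-continuous completion was developed in [2] and federated in [1]. The closest earlier results concern track fusion. Exact fusion with short messages is possible when each sensor knows the measurement models of the others [3], and [4] studies the effect of assuming those models incorrectly. Augmented-state methods instead transmit estimates for many time steps [5]. Chiuso and Schenato [6] show that, under packet loss, limited-bandwidth fusion cannot reach the exact optimum. We quantify the cost of approximate optimality, including for nonlinear and interactive protocols.

Our time cells follow the exponential histograms of [7]. Finiteness of projection paths is known [8], as is the construction of a norm from path lengths [9]. To our knowledge, the identity between this norm and the Kalman weights is new.

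### B. Privacy and Communication Limits

Location obfuscation for SMCS is studied in [10], and [11] relates two-party privacy to communication. Our Lemma 2 combines the indexing problem with the spectral approach to Gap-Hamming lower bounds [12], [13]. It also uses Marton's coupling inequality [14].

## III. Problem Definition

### A. Problem Description

There are $N$ subareas and $S$ slots. We index a slot by its age $a\in\{0,\dots,S-1\}$, so age 0 is the present. The field is

$$Y_a=Vu(a),\qquad u(a)=\sum_{b=a}^{S-1}\zeta_b, \tag{1}$$

where the $\zeta_b\sim\mathcal N(0,I_r)$ are independent. The known matrix $V\in\mathbb R^{N\times r}$ has rank $r$ and nonzero rows $v_n$. Put $e_n=v_n/\|v_n\|$. We call $V$ *coupled* if some two rows are neither parallel nor orthogonal, that is, if two subareas are partially correlated.

Each of $K$ clients has a mask in $\{0,1\}^{S\times N}$. Reading $i$, taken at age $a_i$ in subarea $n_i$, is

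$$y_i=\langle v_{n_i},u(a_i)\rangle+\sigma\xi_i,$$

with independent standard Gaussian $\xi_i$. Let $P$ be the covariance of $u(0)$ given all readings. The centralized mean squared error (MSE) is $R^*=\operatorname{tr}(VPV^\top)$.

### B. Problem Formulation

A client knows its own mask and readings and exchanges bits with the server for any number of rounds. The conversation so far determines who speaks next. Shared and private randomness are allowed. The server receives all masks free of charge, much as it receives timestamps in [1].

Fix the shared randomness and a client's mask. The probability of that client's conversation $\tau$ factors as

$$p(\tau\mid\text{its readings})\;q(\tau\mid\text{the other clients' masks and readings}).$$

Here $p$ and $q$ are the products of the conditional probabilities of the client's and the server's bits, respectively.

*Definition 1: (Cost).* The uplink cost is at most $U$ if always $p\le e^Up^0$ for some client strategy $p^0$ that ignores the readings. The downlink cost is at most $D$ if always $q\le e^Dq^0$ for some server strategy $q^0$ that ignores the other clients' data. Both conditions are required for every client.

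A side that is $\epsilon$-differentially private over the whole conversation has cost at most $\epsilon$: use any fixed data as the reference. A side sending at most $b$ bits has cost at most $b\ln2$: use uniform bits. A client whose global model predates the window has $D=0$.

**Problem [real-time federated completion]:** Find the least costs of a *$\delta$-accurate* protocol, whose output satisfies

$$\mathbb E\|\hat Y-Y_0\|^2\le(1+\delta)R^*\quad\text{for all masks.} \tag{2}$$

Throughout, $c,C>0$ and implied constants depend only on $V$. We assume that $\delta$ is sufficiently small in terms of $V$, and that

$$S\ge C/\delta,\qquad 2\le K\le S,\qquad 1\le\sigma\le S.$$

Any fixed noise level reduces to $\sigma=1$ by rescaling $V$.

## IV. Methodology

### A. Age-Proportional Cells

Let $1/\eta$ be a positive integer. Put $b_0=0$ and $b_{l+1}=b_l+1+\lfloor\eta b_l\rfloor$. The intervals $[b_l,b_{l+1})$ divide the window into $Z=O(\eta^{-1}\ln(2+\eta S))$ *cells*. Each cell $I$ has width

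$$|I|:=\max I-\min I\le\eta\min I. \tag{3}$$

A *group* consists of one client's readings in one subarea and one cell. From the masks, the server can compute the optimal linear weights for estimating each coordinate of $Y_0$.

### B. Asynchronous Upload

In **Protocol 1**, each client uploads its group means. The server multiplies each mean by the total optimal weight of its group and adds the results.

### C. Server-Assisted Upload

The server assigns to each age the sum of $|w_i|\|v_{n_i}\|$ over its readings and over the $N$ optimal weight vectors $w$. It marks $J$ quantiles of this mass, so that each run of unmarked ages carries at most a $1/J$ fraction. Every marked age becomes a separate cell. This preserves (3) and adds at most $2J$ cells.

Within a group, let $t_i=a_i-a^*$, where $a^*$ is the age of a median reading. The server uses weights of the form

$$\bar w_i=\alpha+\beta t_i\mathbf 1\{|t_i|\ge2^j\},\qquad 0\le j\le\log_2S, \tag{4}$$

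with $(\alpha,\beta,j)$ chosen for each group and target by Lemma 3.

In **Protocol 2**, the server sends the marks. For each group, the client returns $\sum y_i$ and, for every $j$, the sum $\sum t_i\mathbf 1\{|t_i|\ge2^j\}y_i$.

In **Protocol 3**, the server also sends the triples $(\alpha,\beta,j)$. The client returns only its $N$ weighted sums.

### D. Privacy of the Messages

Numbers are rounded as specified in Theorem 3. Each message is padded or truncated to a fixed length $\ell$ and, with probability $S^{-20}$, replaced by a uniform string. It is then $(\ell\ln2+20\ln S)$-differentially private. The server projects its output onto the ball of radius $S$.

## V. Theoretical Analysis

We first determine the sensitivity of centralized completion. We then prove the lower bounds, analyze the protocols, and examine the role of coupling.

### A. Sensitivity Analysis

Let $\Pi_n=I-e_ne_n^\top$. Define

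$$\Psi(x)=\sup\sum_{j\ge1}\|x_j-x_{j-1}\|,$$

over all finite paths with $x_0=x$ and $x_j=\Pi_{n_j}x_{j-1}$. The next lemma is known [8], [9], and we include a proof for completeness.

*Lemma 1: (Projection paths).* $\Psi$ is a finite seminorm, and

$$\Psi(x)\ge|\langle e_n,x\rangle|+\Psi(\Pi_nx). \tag{5}$$

*Proof:* Each path length is a seminorm in $x$, and prefixing a step gives (5). For finiteness, we induct on the dimension of a subspace $W$ spanned by rows. We show that products whose rows span $W$ contract $W$ by a factor $\rho_W<1$, and that paths using rows in $W$ have length at most $C_W\|x\|$. The case $W=\{0\}$ is trivial.

The shortest initial product that spans $W$ is $\Pi_n\Gamma$, where the rows of $\Gamma$ span a hyperplane $W'$ of $W$. Write $x\in W$ as $x'+x''$ with $x'\in W'$ and $x''\perp W'$. This product reduces $\|x\|^2$ by at least

$$(1-\rho_{W'}^2)\|x'\|^2+\big(\operatorname{dist}(e_n,W')\|x''\|-\|x'\|\big)_+^2\ \ge\ c\|x\|^2,$$

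since there are finitely many pairs $(W',n)$. This gives $\rho_W<1$.

The component in $W^\perp$ never moves, so consider a path in $W$. Cut it into minimal blocks spanning $W$ and a remainder. By induction, each piece has length at most a constant times its starting norm. These norms decay geometrically. □

To estimate $\langle x,u(0)\rangle$ by $\sum w_iy_i$, put

$$F_b=x-\sum_{a_i\le b}w_iv_{n_i},\qquad \phi_a=\sum_{b=a}^{S-1}F_b,$$

with $F_{-1}=x$ and $\phi_S=0$. The error is $\sum_{b\ge0}\langle F_b,\zeta_b\rangle-\sigma\sum w_i\xi_i$, so the MSE is

$$Q(w)=\sum_{b=0}^{S-1}\|F_b\|^2+\sigma^2\|w\|^2 .$$

The minimizer satisfies

$$\sigma^2w_i=\langle v_{n_i},\phi_{a_i}\rangle. \tag{6}$$

It also satisfies $\phi_0=Px$, because $\phi_0$ is the covariance of $u(0)$ with the error. Define $m_a=\sum_{a_i=a}|w_i|\|v_{n_i}\|$.

*Theorem 1: (Exact sensitivity).* For every window and all masks, the optimal weights satisfy

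$$\sum_am_a\le\Psi(x),\qquad \sum_aa\,m_a\le\Psi(Px). \tag{7}$$

For every $\sigma>0$, the supremum of $\sum_am_a$ over windows and masks equals $\Psi(x)$.

*Proof:* Let $\pi$ be a subgradient of $\Psi$ at $\phi_a$. Then

$$\Psi(\Pi_n\phi_a)\ge\Psi(\phi_a)-\langle e_n,\phi_a\rangle\langle\pi,e_n\rangle.$$

With (5), this gives $\langle e_n,\phi_a\rangle\langle\pi,e_n\rangle\ge|\langle e_n,\phi_a\rangle|$. By (6), each reading of age $a$ therefore satisfies $w_i\langle\pi,v_{n_i}\rangle\ge|w_i|\|v_{n_i}\|$.

Put $d_a=\Psi(\phi_a)-\Psi(\phi_{a+1})$. Convexity yields

$$d_{a-1}-d_a\ge\langle\pi,\phi_{a-1}-2\phi_a+\phi_{a+1}\rangle=\Big\langle\pi,\sum_{a_i=a}w_iv_{n_i}\Big\rangle\ge m_a.$$

Since $d_{-1}\le\Psi(x)$ and $d_{S-1}\ge0$, summing proves the first bound. Summation by parts gives $\sum am_a\le\Psi(\phi_0)-Sd_{S-1}$, which proves the second.

For sharpness, fix $n_1,\dots,n_k$ and a large integer $\rho$. Take one reading in subarea $n_j$ at age $a_j$, where $a_1=0$, $a_{j+1}=a_j+\rho^{k+1-j}$, and $S=a_{k+1}$. Equation (6) becomes

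$$\sigma^2w_j=\sum_{i\ge j}\rho^{k+1-i}\langle v_{n_j},F_{a_i}\rangle.$$

By (7), all weights and all $F_b$ stay bounded, so $\langle v_{n_j},F_{a_j}\rangle\to0$ as $\rho\to\infty$. The $j$th jump of $F$ is parallel to $v_{n_j}$. By induction, $F_{a_j}\to\Pi_{n_j}\cdots\Pi_{n_1}x$. Thus $\sum m_a$ tends to the length of the chosen path. □

### B. Uplink–Downlink Lower Bounds

*Lemma 2: (Indexed sums).* Let $g\in\mathbb R^{J\times M}$ be standard Gaussian, let $\mu$ be uniform on $\{1,\dots,M\}^J$, and put $T=J^{-1/2}\sum_jg_{j,\mu_j}$. Two parties have independent inputs containing $g$ and $\mu$, and converse at costs $U$ and $D$, respectively. Every estimate by the second party satisfies

$$\mathbb E(\hat T-T)^2\ge1-\sqrt{\frac{4U}{JM}+\frac1M}-\Big(\frac{2D}J\Big)^{1/4}. \tag{8}$$

*Proof:* Fix the shared randomness. By independence, $I(g;\tau)$ is at most the information between the first input and $\tau$ given the second input. Comparing $pq$ with $p^0q$ bounds this by $\mathbb E\ln(p/p^0)\le U$. Likewise, $I(\mu;\tau)\le D$. The factorization also shows that the inputs remain independent given $\tau$.

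Let $\Sigma=\operatorname{Cov}(g\mid\tau)$ have eigenvalues $\lambda_i$, and let $\Lambda$ be the positive part of $I-\Sigma$. Gaussians maximize entropy for a given covariance, so

$$U\ge\tfrac12\,\mathbb E\sum_i(\lambda_i-1-\ln\lambda_i)\ge\tfrac14\,\mathbb E\|\Lambda\|_F^2.$$

Write $T=\langle f,g\rangle$, where $f=f(\mu)$ is a unit vector. Conditional independence gives

$$\mathbb E(\hat T-T)^2\ge\mathbb E f^\top\Sigma f\ge1-\mathbb E\|\Lambda f\|.$$

Marton's inequality [14] states that a law with relative entropy $\kappa$ from a product law on $J$ coordinates can be coupled to it at expected Hamming distance at most $\sqrt{J\kappa/2}$. Apply it to the law of $\mu$ given $\tau$. We obtain a uniform $\mu'$, independent of $\tau$, for which $f'=f(\mu')$ satisfies

$$\mathbb E\|f-f'\|^2\le\frac2J\sqrt{JD/2}=\sqrt{2D/J}.$$

Moreover, $\operatorname{Cov}f'\preceq I/(JM)$ and $\|\mathbb Ef'\|^2=1/M$. Since $\|\Lambda\|\le1$, we get $\mathbb E\|\Lambda f'\|^2\le4U/(JM)+1/M$. The bound $\|\Lambda f\|\le\|\Lambda f'\|+\|f-f'\|$ now proves (8). □

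*Theorem 2: (Lower bounds).* Let $V$ be coupled.

(a) If $\sigma=1$, every $\delta$-accurate protocol with $D=0$ has $U\ge c\delta^{-1}\ln(\delta S)$.

(b) If $S\ge\delta^{-3}$ and $D\le c\delta^{-1/2}$, there is $\sigma\in[1,S]$ for which every $\delta$-accurate protocol with downlink cost at most $D$ has

$$U\ge\frac{c}{\delta(1+D)}.$$

*Proof:* The instance has one frequent client and one occasional client. To use the occasional client's readings, the server needs the frequent client's values at the same times.

*Step 1: the instance.* Number the rows so that $e_1,\dots,e_r$ is a basis with $\langle e_1,e_2\rangle\ne0$. Let $e_n^*$ be the dual basis and put $z=e_1-e_1^*$. Then $z\perp e_1$, and $z\ne0$ because $\langle z,e_2\rangle\neq0$. Decompose $u$ into independent walks as $u(a)=X(a)e_1+X^\perp(a)$.

Client A senses subarea 1 in every slot. Client B senses subareas $2,\dots,r$ at distinct ages $s_1,\dots,s_J\le S/2$. The other clients sense nothing. Multiplying B's readings by $e_n^*/\|v_n\|$ and summing over $n$ shows that they are equivalent to

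$$O_j=X^\perp(s_j)+X(s_j)z+\sigma\nu_j. \tag{9}$$

The $\nu_j$ are independent Gaussians whose common covariance depends only on $V$ and is nonsingular on $e_1^\perp$.

*Step 2: what accuracy requires.* We have

$$\tilde u:=\mathbb E[u(0)\mid X,O]=X(0)e_1+\sum_jW_j\big(O_j-X(s_j)z\big).$$

In an orthonormal eigenbasis of $\operatorname{Cov}\nu_j$, the matrices $W_j$ are diagonal. Their entries are optimal weights for scalar walks, so Theorem 1 gives $\sum_j\|W_j\|\le r$.

Averaging $\lceil\sigma\rceil$ consecutive readings of A estimates any $X(a)$ with MSE at most $C\sigma$. Substitute these estimates into $\tilde u$. Since $u(0)-\tilde u$ is independent of $X$, all readings, and all coins,

$$R^*\le\mathbb E\|Y_0-V\tilde u\|^2+C\sigma.$$

The same orthogonality and (2) give $\mathbb E\|\hat Y-V\tilde u\|^2\le\delta R^*+C\sigma$.

Choose a vector of the eigenbasis that is not orthogonal to $z$. Let $\lambda$ be its eigenvalue and $\omega_j$ its weights, so that

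$$\lambda\sigma^2\omega_j+\sum_k\big(S-\max(s_j,s_k)\big)\omega_k=S-s_j. \tag{10}$$

Treat the server and all clients except A as one party, which knows $O$. Taking this coordinate of $\tilde u$ shows that the party can estimate

$$\sum_j\omega_jX(s_j)\quad\text{with MSE at most }C(\delta R^*+\sigma). \tag{11}$$

*Step 3: reduction to Lemma 2.* Choose $JM$ intervals in $[0,S/2]$, indexed by $(j,l)$, with disjoint interiors, integer midpoints, and integer half-lengths. Let $\mathcal E$ collect the values of $X$ at their endpoints, and reveal $\mathcal E$ to both parties.

At the midpoint of an interval with half-length $h$, the value of $X$ is the endpoint average plus $\sqrt{h/2}\,g_{j,l}$. The array $g$ is standard Gaussian and independent of $\mathcal E$. Draw an independent uniform $\mu$ and let $s_j$ be the midpoint of interval $(j,\mu_j)$.

We claim that $U>JM/128$ whenever

$$M\ge32,\quad D\le J/512,\quad h_{\max}/S\le C\sqrt\delta,\quad \operatorname{Cov}(O\mid X,\mu)\succeq cJS\,I, \tag{12}$$

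and the second party can estimate $T$ with MSE at most $1/25$.

Clip that estimate to $[-3,3]$. Its error grows by at most $(|T|-3)_+$, so its MSE is at most $1/4$. Consider a second experiment in which $X(s_j)$ in (9) is replaced by the endpoint average. Given $(X,\mu)$, this only shifts the mean of $O$. By (12), the relative entropy between the experiments is at most $Ch_{\max}/S$.

In both experiments, $T$ is standard Gaussian and the loss is at most $(3+|T|)^2$. By Pinsker's inequality and Cauchy–Schwarz, the two MSEs differ by at most $C(h_{\max}/S)^{1/4}<1/4$. The MSE in the second experiment is thus below $1/2$.

In that experiment, the input $(g,\text{A's readings})$ is independent of $(\mu,O)$ given $\mathcal E$. Lemma 2 applies conditionally, because Definition 1 holds for all data values. If $U\le JM/128$, it gives MSE at least $1-\frac14-\frac14$. This contradiction proves the claim.

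*Step 4: part (a).* Take $J=1$ and write $s=s_1$. Equation (10) gives $\omega_1\ge c$. A full basis is sensed at age $s$, so $R^*\le C(s+1)$. For $s\ge1/\delta$, (11) therefore estimates $X(s)$ with MSE at most $C_1\delta s$, where $C_1\ge1$.

Lay consecutive intervals starting from $\lceil1/\delta\rceil$. Give the interval starting at $b$ the half-length $h=\lceil100C_1\delta b\rceil$. Its midpoint is at most $2b$, so $T$ is estimated with MSE at most $2C_1\delta s/h\le1/25$.

Successive endpoints have ratio at most $1+202C_1\delta$. Hence $M\ge c\delta^{-1}\ln(\delta S)$ intervals fit in $[0,S/2]$. We have $h_{\max}\le C\delta S$, and $X^\perp(s)$ has variance at least $S/2$ in each direction of $e_1^\perp$. Thus (12) holds and $U>M/128$.

*Step 5: part (b).* Take $J=\lceil512(1+D)\rceil$ and choose $\sigma$ by $\lambda\sigma^2=40JS$. Since $J=O(\delta^{-1/2})$ and $S\ge\delta^{-3}$, we have $1\le\sigma\le\delta S$. Place all intervals in $[0,S/40]$ with a common half-length $h$.

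Equation (10) first gives $\max_j|\omega_j|\le1/(39J)$, and then

$$|40J\omega_j-1|\le\tfrac1{40}+\tfrac1{39}<\tfrac1{10}.$$

Hence $T'=J^{-1/2}\sum_j40J\omega_jg_{j,\mu_j}$ satisfies $\mathbb E(T-T')^2\le1/100$. Since $R^*\le CS$, (11) estimates $T'$ with MSE at most $C_2J\delta S/h$, where $C_2\ge1$. Choosing $h=\lceil100C_2J\delta S\rceil$ estimates $T$ with MSE at most $1/25$.

Take $M=\lfloor S/(80hJ)\rfloor$. If the constant in $D\le c\delta^{-1/2}$ is small enough, then $M\ge32$ and $M\ge c/(\delta J^2)$. The noise in (9) supplies the covariance bound in (12). Therefore $U>JM/128\ge c/(\delta J)$. □

*Corollary 1: (Privacy budget over all rounds).* Let $V$ be coupled and $S\ge\delta^{-3}$. Suppose the server receives no masks and each client's entire participation is $\epsilon$-LDP for its mask and readings. For some $\sigma\in[1,S]$, $\delta$-accuracy requires $\epsilon\ge c\delta^{-1/2}$.

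*Proof:* Among the other clients, only B's data vary in the proof above. On that instance, both costs for A are therefore at most $\epsilon$. Apply part (b) with its largest permitted $D$. Either $\epsilon>D$, or $\epsilon\ge c/(\delta(1+D))$. □

### C. Achievability Analysis

*Lemma 3: (Weight approximation).* Let $w$ be optimal for $x=v_n$. Averaging $w$ within groups increases $Q$ by at most $C\eta R^*$. With $J$ marks, some weights of the form (4), with $|\alpha|,|\beta|\le C$, increase $Q$ by at most $C\eta R^*/J$.

*Proof:* Put $m_I=\sum_{a\in I}m_a$. By (3) and Theorem 1,

$$m_I\le C,\qquad\|F_b\|\le C,\qquad\sum_I|I|m_I\le\eta\Psi(Px)\le C\eta R^*. \tag{13}$$

Suppose that, on each group $G$ in each cell $I$, the weights $\bar w$ have the same sum as $w$ and satisfy

$$\sum_G|\bar w_i-w_i|\le4\sum_G|w_i|,\qquad\sigma^2\max_G|\bar w_i-w_i|\le C|I|\theta_I. \tag{14}$$

Then $\bar F_b-F_b$ vanishes at $b=\max I$ and has norm at most $4m_I$ elsewhere in $I$. Since $w$ minimizes the quadratic $Q$,

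$$Q(\bar w)-Q(w)=\sum_b\|\bar F_b-F_b\|^2+\sigma^2\|\bar w-w\|^2\le C\sum_I|I|m_I(m_I+\theta_I). \tag{15}$$

By (6) and (13), group averages satisfy (14) with $\theta_I=1$. This proves the first claim.

For the second, fix a group with row $v$ and median age $a^*$. Put $\psi(a)=\langle v,\phi_a\rangle$, $\kappa=-\langle v,F_{a^*}\rangle$, and $H=\|v\||I|m_I$. Then $\psi(a_i)=\sigma^2w_i$. Since $F$ varies by at most $m_I$ on $I$,

$$|\psi(a_i)-\psi(a^*)-\kappa t_i|\le H.$$

We construct an approximation $\chi_i$ to $\psi(a_i)$ in two cases.

- Suppose $|\psi(a^*)|\ge2H$, and set $\chi_i=\psi(a^*)+\kappa t_i$. On one side of the median, which contains at least half the readings, $|\psi|\ge H$. Each error is at most $H$, so the errors sum to at most $2\sum_G|\psi(a_i)|$.
- Otherwise, $|\psi(a_i)-\kappa t_i|\le3H$. Let $j\ge0$ be least with $2^j|\kappa|\ge6H$, and set $\chi_i=\kappa t_i\mathbf 1\{|t_i|\ge2^j\}$. Set $\chi=0$ if no such $j\le\log_2S$ exists. Where the indicator is 1, $|\psi|\ge3H$. Elsewhere, $|\kappa t_i|\le12H$. Each error is thus at most $\min(|\psi(a_i)|,15H)$.

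Add a constant to $\chi$ to restore the group sum, which at most doubles both error bounds. Dividing by $\sigma^2$ gives weights (4) that satisfy (14) with $\theta_I=m_I$. We have $|\beta|\le|\kappa|\le C$. Also, $\alpha$ is the weight of the median reading, so $|\alpha|\le C$.

After marking, every cell of positive width has $m_I\le C/J$. Equations (13) and (15) finish the proof. □

*Theorem 3: (Upper bounds).* For every $V$, there are $\delta$-accurate protocols with the following costs, both in bits and in pure privacy budget.

(a) For $\sigma=1$: no downlink and $U=O(\delta^{-1}\ln(\delta S))$.

(b) For $\sigma\in[1,S]$ and any $D\le\delta^{-1/2}$: $U=O\big(\ln^4S/(\delta(1+D))\big)$.

(c) For $\sigma\in[1,S]$: $D=O(\delta^{-1/2}\ln^2S)$ and $U=O(\ln S)$.

*Proof:* Revealing $u(1)$ leaves posterior precision at most $I+KV^\top V$. Hence $R^*\ge c/K$ and $\delta R^*\ge cS^{-2}$.

Below, each message exceeds its length bound with probability $O(S^{-20})$. The event that some message is truncated or replaced, or that $\|Y_0\|>S$, then has probability $O(S^{-19})$. By Cauchy–Schwarz, it contributes $O(S^{-7})$ to the MSE. Outside this event, the final projection cannot increase the error. It therefore suffices to achieve excess MSE $\delta R^*/2$ without truncation or replacement.

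*Parts (b) and (c).* All transmitted statistics are Gaussian with variance $S^{O(1)}$, and all coefficients are bounded. Rounding each number to $O(\ln S)$ bits thus makes the rounding error negligible and overflow sufficiently rare.

Take $1/\eta=\lceil C/(\delta J)\rceil$. Lemma 3 gives the required accuracy with $O(\ln S/(\delta J)+J)$ cells.

For (b) with $D\ge C\ln S$, use Protocol 2 with $J=\lfloor cD/\ln S\rfloor\ge1$. The marks cost at most $D$, and each cell costs $O(\ln^2S)$ uplink bits. The total is $O(\ln^4S/(\delta D)+D\ln S)$, which suffices because $D\le\delta^{-1/2}$. For smaller $D$, use Protocol 1 with $\eta=\Theta(\delta)$, at cost $O(\delta^{-1}\ln^2S)$.

For (c), use Protocol 3 with $J=\lceil\delta^{-1/2}\rceil$. Each cell costs $O(\ln S)$ downlink bits.

*Part (a).* Use Protocol 1 with $1/\eta=\lceil C/\delta\rceil$. Round each mean in cell $l$, independently and without bias, to a neighboring multiple of $\Delta_l=\sqrt{\eta(1+b_l)}$. For one target, rounding adds MSE at most

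$$\sum_G\Big(\sum_{i\in G}w_i\Big)^2\Delta_{l(G)}^2\le\eta\|w\|^2+C\eta\sum_aam_a\le C\eta R^*.$$

The first term covers the single-reading groups of age 0, and we used (7).

Fix a client and a subarea. Let $l_1<\dots<l_k$ be its nonempty cells, with means $\bar y_i$. Put $d_1=\bar y_1$ and $d_i=\bar y_i-\bar y_{i-1}$. Encode each rounded mean by its integer offset from the preceding rounded mean, rounded down to the current grid (from zero for the first). This offset has magnitude at most $|d_i|/\Delta_{l_i}+3$. A signed Elias code [15] uses at most $6+2\log_2(1+|d_i|/\Delta_{l_i})$ bits.

We have $\operatorname{Var}d_1\le CS$. For $i\ge2$, using $b_l\ge l$,

$$\frac{\operatorname{Var}d_i}{\Delta_{l_i}^2}\le C(l_i-l_{i-1})\Big(1+\frac1{\eta(1+l_i)}\Big).$$

The gaps $l_i-l_{i-1}$ sum to at most $Z$, and

$$\prod_{l<Z}\Big(1+\frac1{\eta(1+l)}\Big)=\binom{Z+1/\eta}{Z}\le2^{Z+1/\eta}.$$

Write $\tilde d_i$ for the standardized $d_i$. The total length is then at most

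$$O(Z+1/\eta+\ln S)+2\sum_i\log_2(1+|\tilde d_i|).$$

Split the indices into $\{1\}$, the even indices, and the remaining odd indices. Within each family, the $d_i$ involve disjoint increments and noises, so they are independent. Hölder's inequality gives $\mathbb E\prod_i(1+|\tilde d_i|)^{1/3}\le2^{k/3}$. By Markov's inequality, the last sum is at most $k+60\log_2S$ except with probability $S^{-20}$. Since $\ln S\le\ln(\delta S)+1/\delta$, the length is $O(\delta^{-1}\ln(\delta S))$. □

For coupled $V$, $S\ge\delta^{-3}$, and the worst $\sigma\in[1,S]$, Theorems 2(b) and 3(c) place the least total cost $U+D$ between $c\delta^{-1/2}$ and $C\delta^{-1/2}\ln^2S$.

### D. The Role of Spatial Correlation

The coupling assumption in Theorem 2(a) is necessary. This follows from the familiar forgetting property of scalar Kalman filters.

*Proposition 1: (Uncoupled fields).* If $V$ is not coupled and $\sigma=1$, then $U=O(\ln S\,\ln(1/\delta))$ suffices without feedback.

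*Proof:* The field splits into independent scalar walks. Each client sends its $k$ latest readings per subarea, using $O(\ln S)$ bits each. For every walk, the server then has all readings from the $k$ latest slots in which that walk was sensed.

A sensed slot supplies precision $\lambda\ge\lambda_0:=\min_n\|v_n\|^2$. The posterior variance after it lies in $[1/(1+\lambda),1/\lambda]$, whether or not older readings are used. After a gap $t\ge1$, the next update is $p\mapsto((p+t)^{-1}+\lambda')^{-1}$. Its derivative on logarithmic scales is at most $p/(p+t)\le1/(1+\lambda_0)$. The final prediction step does not increase a variance ratio. Hence $k=O(\ln(1/\delta))$ suffices. □

## VI. Conclusion

For coupled Gaussian random-walk fields at fixed noise, an asynchronous upload for the current map can shrink from linear in the window, as in FLAMF, to $\Theta(\delta^{-1}\ln(\delta S))$, and no further. For long windows and worst-case noise, feedback gives a quadratic saving in $1/\delta$, up to logarithms. No local architecture or number of rounds achieves more.

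The protocols assume known linear loadings and disclose the masks to the server. We have not matched Corollary 1 when the masks are also hidden, and logarithmic gaps remain in the interactive trade-off. The constants are not optimized, so the bounds give no numerical verdict on the experiments in [1].
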